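# A SHORT PROOF OF THE WARD–BORWEIN CALCULUS RULES IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward and Borwein estimated the upper subderivatives and Clarke subgradients of two kinds of functions on Euclidean space: $f_1+f_2\circ F$ with $F$ strictly differentiable, and isotone compositions $\Phi(f_1,\dots,f_n)$. The $f_i$ are strictly lower semicontinuous, and their subderivatives satisfy a transversality condition. In the second rule $\Phi$ is lower semicontinuous, and is strictly isotone in the coordinate of any discontinuous $f_i$. We give a short, self-contained proof of both rules under the original hypotheses. It rests on minimizing a rescaled constraint violation plus a square over a ball, and showing that the minimizer is exactly feasible. No variational principle, metric regularity estimate, limiting normal cone or convex subdifferential calculus is needed.

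**Key words.** Clarke tangent cone, upper subderivative, subgradient, chain rule, transversality, penalty function

**AMS subject classifications.** Primary 49J52; secondary 49J53, 90C30.

## 1. Introduction

All spaces below are Euclidean, with norm $|\cdot|$. The distance to a set $C$ is denoted by $d_C$, and $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$.

**DEFINITION 1.1.** Let $c_0\in C\subset\mathbf R^q$. The *Clarke tangent cone* $T_C(c_0)$ consists of the vectors $y$ such that

$$d_C(c_k+t_ky)=o(t_k)\quad\text{whenever } c_k\in C,\ c_k\to c_0,\ t_k\downarrow0. \tag{1.1}$$

Equivalently, for all such sequences there are $y_k\to y$ with $c_k+t_ky_k\in C$ for large $k$. The *normal cone* is the polar

$$N_C(c_0):=\{\nu\mid\langle\nu,y\rangle\le0\ \text{ for all } y\in T_C(c_0)\}. \tag{1.2}$$

**DEFINITION 1.2.** Let $f:\mathbf R^n\to\bar{\mathbf R}$ be finite at $x_0$. Its *upper subderivative* there is

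$$f^\uparrow(x_0;y):=\inf\{r\mid (y,r)\in T_{\operatorname{epi}f}(x_0,f(x_0))\}. \tag{1.3}$$

Its sets of *subgradients* and *asymptotic subgradients* are

$$\partial f(x_0):=\{\xi\mid\langle\xi,\cdot\rangle\le f^\uparrow(x_0;\cdot)\},\qquad \partial^\infty f(x_0):=\{\xi\mid(\xi,0)\in N_{\operatorname{epi}f}(x_0,f(x_0))\}. \tag{1.4}$$

We write $\operatorname{dom}f$ for the set where $f<+\infty$, and put $(+\infty)+(-\infty)=+\infty$.

Rockafellar [11] developed a calculus for these objects under interiority assumptions. Ward and Borwein [14] showed that, for strictly lower semicontinuous functions in finite dimensions, transversality is enough. Their two main results, Theorems 3.2 and 3.17 of [14], are reproved here as Theorems 3.1 and 3.2.

The difficulty in both is to turn a direction that satisfies a constraint $H(z)\in C$ to first order into points that satisfy it exactly. In [14] this is done by Borwein's inversion theorem [6], which rests on Ekeland's principle. Two lemmas on relatively open projections and two convex subdifferential formulae then complete the proofs.

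We obtain the exact points by minimizing

$$u\longmapsto \frac{d_C(H(z_k+t_ku))}{t_k}+|u-w|^2, \tag{1.5}$$

where $w$ is the given direction, $z_k$ are feasible points and $t_k\downarrow0$. The minimizers tend to $w$, so the slope of the square at them tends to zero. Any *one fixed* direction that reduces the violation, however long it is, therefore contradicts minimality. Consequently transversality is applied to a single vector, chosen after passing to the limit, and no uniform constant has to be found.

Section 2 contains this argument and a short separation lemma. Section 3 deduces the two theorems, and §4 comments on the scope of the method. Apart from compactness, the only result we quote is the separation theorem for a convex cone.

The earlier proofs known to us are of two kinds.

*Primal proofs* first establish an error bound on a neighborhood. They convert transversality into a uniform supply of bounded correcting directions. They then apply Ekeland's principle [2, §7.6], [3, Chaps. 3 and 4], [6], or a transfinite iteration, as Bivas, Krastanov and Ribarska do in Banach spaces [4], [5].

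*Dual proofs* pass through proximal or limiting normals [8], [12]. The most economical one we know is that of Rockafellar and Wets [13, Theorems 6.14, 6.28, 6.31]. They prove a chain rule for limiting normals by penalization, and return to tangents through the theorem that the Clarke tangent cone is polar to the limiting normal cone.

The argument based on (1.5) needs neither the uniformity step of the first route nor the normal cone theory of the second. Its ingredients are nevertheless old. Correcting a residual through the linearization is Lyusternik's idea, and appears in all the primal proofs above. Minimizing a penalty plus a square is familiar from McShane [9] and from [13]. That the Weierstrass theorem can replace Ekeland's principle in finite dimensions is also well known [7]; see [1, Theorem 3.4] for a recent error bound proved in this way from a uniform descent hypothesis. The reduction to products of epigraphs is adapted from [14], and Lemma 2.5 is a standard result of Farkas type. Our contribution is the use of the scaled penalty (1.5), which we have not seen applied to this problem, and the resulting short proof.

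## 2. Preliminaries

**DEFINITION 2.1.** A map $H:\mathbf R^p\to\mathbf R^q$ is *strictly differentiable* at $z_0$, with derivative $A=\nabla H(z_0)$, if

$$H(z')-H(z)=A(z'-z)+o(|z'-z|)\quad\text{as } z,z'\to z_0. \tag{2.1}$$

By compactness of the unit sphere, this agrees with the directional definition in [14]. Such a map is Lipschitzian near $z_0$.

**DEFINITION 2.2.** A set is *closed near* one of its points if it meets some closed ball about that point in a closed set. A function $f$, finite at $x_0$, is *strictly l.s.c.* at $x_0$ if $\min\{f,\alpha\}$ is lower semicontinuous (l.s.c.) for some $\alpha>f(x_0)$.

In that case $f$ is l.s.c. at $x_0$, so $f>-\infty$ near $x_0$. Also, $\operatorname{epi}f$ is closed near $(x_0,f(x_0))$, because below height $\alpha$ it coincides with the epigraph of $\min\{f,\alpha\}$.

**DEFINITION 2.3.** Order $\mathbf R^n$ coordinatewise. A function $\Phi$ is *isotone* on $D$ if $\Phi(r)\le\Phi(r')$ for all $r\le r'$ in $D$. It is *strictly isotone in the $j$th coordinate* at $a$ if $\Phi(a)<\Phi(r)$ whenever $a\le r$ and $a_j<r_j$.

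A few facts can be read from Definition 1.1. The set $T_C(c_0)$ is a cone containing $0$, and depends only on $C$ near $c_0$. It is closed because $d_C$ is Lipschitzian. It is convex because a step along one tangent may be followed by a step along another, with the same $t_k$. The tangent and normal cones to a product are the products of those to the factors. Finally, a tangent cone to an epigraph contains $(0,1)$, so

$$T_{\operatorname{epi}f}(x_0,f(x_0))=\operatorname{epi}f^\uparrow(x_0;\cdot), \tag{2.2}$$

$$\xi\in\partial f(x_0)\iff(\xi,-1)\in N_{\operatorname{epi}f}(x_0,f(x_0)). \tag{2.3}$$

The next lemma carries all the analytic work.

**LEMMA 2.4.** *Let $H:\mathbf R^p\to\mathbf R^q$ be strictly differentiable at $z_0$, and let $C$ be closed near $c_0:=H(z_0)\in C$. Put $A:=\nabla H(z_0)$, $T:=T_C(c_0)$ and $S:=H^{-1}(C)$, and assume that*

$$A\mathbf R^p-T=\mathbf R^q. \tag{2.4}$$

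*If $Aw\in T$, then $w\in T_S(z_0)$.*

*Proof.* After intersecting $C$ with a small closed ball about $c_0$, we may suppose that $C$ is closed. The function $g:=d_C\circ H$ is continuous near $z_0$ and vanishes exactly on $S$. We will use the following observation twice.

> If $x_k\to z_0$, $s_k\downarrow0$, $c_k\in C$, $(c_k-H(x_k))/s_k\to e$ and $Av-e\in T$, then
> $$g(x_k+s_kv)=o(s_k). \tag{2.5}$$

Indeed, $c_k\to c_0$, and (2.1) gives $H(x_k+s_kv)=c_k+s_k(Av-e)+o(s_k)$. So (2.5) follows from (1.1).

Let $z_k\to z_0$ in $S$ and $t_k\downarrow0$. For large $k$, let $w_k$ minimize the continuous function

$$\phi_k(u):=\frac{g(z_k+t_ku)}{t_k}+|u-w|^2$$

on the ball $|u-w|\le1$. The observation, applied at the points $z_k$ with $c_k=H(z_k)$, $e=0$ and $v=w$, shows that $\phi_k(w)\to0$. Hence $\phi_k(w_k)\to0$. Writing

$$x_k:=z_k+t_kw_k,\qquad s_k:=g(x_k),\qquad \sigma_k:=s_k/t_k,$$

we have $w_k\to w$ and $\sigma_k\to0$. It remains to show that $s_k=0$ for large $k$.

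Otherwise, pass to a subsequence on which $s_k>0$. For any fixed $v$, the point $w_k+\sigma_kv$ eventually lies in the ball. Dividing the inequality $\phi_k(w_k+\sigma_kv)\ge\phi_k(w_k)$ by $\sigma_k$ gives

$$\frac{g(x_k+s_kv)}{s_k}\ \ge\ 1-2\langle w_k-w,v\rangle-\sigma_k|v|^2\ \longrightarrow\ 1. \tag{2.6}$$

Now let $c_k$ be a point of $C$ nearest to $H(x_k)$. Along a further subsequence, the unit vectors $(c_k-H(x_k))/s_k$ converge to some $e$. By (2.4) there is a $v$ with $Av-e\in T$. For this $v$, (2.5) contradicts (2.6). $\square$

To pass from tangents to normals we use one classical fact: a nonempty convex cone in $\mathbf R^d$, other than $\mathbf R^d$ itself, lies in a closed half-space whose boundary contains the origin [10, Corollary 11.7.3].

**LEMMA 2.5.** *Let $A$ be linear, and let $T$ be a convex cone containing $0$ that satisfies (2.4). Suppose $\langle\zeta,w\rangle\le0$ whenever $Aw\in T$. Then $\zeta=A^T\nu$ for some $\nu$ in the polar of $T$.*

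*Proof.* The convex cone

$$\{(\tau-Aw,\ \langle\zeta,w\rangle-s)\mid \tau\in T,\ w\in\mathbf R^p,\ s\ge0\}$$

omits $(0,1)$. Hence there is $(\nu,\mu)\ne0$ with

$$\langle\nu,\tau-Aw\rangle+\mu(\langle\zeta,w\rangle-s)\le0\quad\text{for all such }\tau,w,s.$$

Clearly $\mu\ge0$, and $\mu=0$ would force $\nu=0$ by (2.4). So we may take $\mu=1$. Setting $w=0$, $s=0$ shows that $\nu$ is in the polar of $T$. Setting $\tau=0$, $s=0$ gives $\zeta=A^T\nu$. $\square$

## 3. The main theorems and their corollaries

In each proof we apply the two lemmas with $C$ a product of epigraphs, and use a linear map $P$ to discard the auxiliary variables.

**THEOREM 3.1** ([14, Theorem 3.2]). *Let $F:\mathbf R^n\to\mathbf R^m$ be strictly differentiable at $x_0$, with $J:=\nabla F(x_0)$. Let $f_1:\mathbf R^n\to\bar{\mathbf R}$ and $f_2:\mathbf R^m\to\bar{\mathbf R}$ be finite and strictly l.s.c. at $x_0$ and $F(x_0)$, respectively. Assume that*

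$$J\operatorname{dom}f_1^\uparrow(x_0;\cdot)-\operatorname{dom}f_2^\uparrow(F(x_0);\cdot)=\mathbf R^m. \tag{3.1}$$

*Then $h:=f_1+f_2\circ F$ satisfies*

$$h^\uparrow(x_0;y)\le f_1^\uparrow(x_0;y)+f_2^\uparrow(F(x_0);Jy)\quad\text{for all } y\in\mathbf R^n, \tag{3.2}$$

$$\partial h(x_0)\subset\partial f_1(x_0)+J^T\partial f_2(F(x_0)). \tag{3.3}$$

*Proof.* Write $p_1:=f_1^\uparrow(x_0;\cdot)$ and $p_2:=f_2^\uparrow(F(x_0);\cdot)$. Set

$$H(x,\alpha_1,\alpha_2):=((x,\alpha_1),(F(x),\alpha_2)),\qquad C:=\operatorname{epi}f_1\times\operatorname{epi}f_2,$$

$$z_0:=(x_0,f_1(x_0),f_2(F(x_0))),\qquad P(x,\alpha_1,\alpha_2):=(x,\alpha_1+\alpha_2).$$

In the notation of Lemma 2.4,

$$A(y,r_1,r_2)=((y,r_1),(Jy,r_2)),\qquad T=\operatorname{epi}p_1\times\operatorname{epi}p_2,\qquad P(S)\subset\operatorname{epi}h.$$

To check (2.4), take any $((b_1,\beta_1),(b_2,\beta_2))$. By (3.1) there are $(u_i,\rho_i)\in\operatorname{epi}p_i$ with $Ju_1-u_2=b_2-Jb_1$. The given vector then equals

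$$A(u_1+b_1,\ \rho_1+\beta_1,\ \rho_2+\beta_2)-((u_1,\rho_1),(u_2,\rho_2)).$$

We claim that

$$Aw\in T\implies Pw\in T_{\operatorname{epi}h}(x_0,h(x_0)). \tag{3.4}$$

Let $(x_k,\gamma_k)\to(x_0,h(x_0))$ in $\operatorname{epi}h$, and let $t_k\downarrow0$. For large $k$ both $f_1(x_k)$ and $f_2(F(x_k))$ are finite, and

$$z_k:=(x_k,\ f_1(x_k),\ \gamma_k-f_1(x_k))\in S.$$

By lower semicontinuity, the last two coordinates have lower limits at least $f_1(x_0)$ and $f_2(F(x_0))$. Their sum $\gamma_k$ tends to $h(x_0)$, so $z_k\to z_0$. Lemma 2.4 provides $w_k\to w$ with $z_k+t_kw_k\in S$ for large $k$. Applying $P$ gives $(x_k,\gamma_k)+t_kPw_k\in\operatorname{epi}h$, which proves (3.4).

By (3.4), $h^\uparrow(x_0;y)\le r_1+r_2$ for all real $r_1\ge p_1(y)$ and $r_2\ge p_2(Jy)$. This is (3.2).

Finally, let $\xi\in\partial h(x_0)$. By (2.3) and (3.4), Lemma 2.5 applies to $\zeta:=P^T(\xi,-1)=(\xi,-1,-1)$. It yields normals $(\xi_i,\mu_i)$ to $\operatorname{epi}f_i$, at the respective base points, such that

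$$(\xi,-1,-1)=(\xi_1+J^T\xi_2,\ \mu_1,\ \mu_2).$$

Thus $\mu_1=\mu_2=-1$, and (2.3) gives (3.3). $\square$

The second theorem uses the conventions of [14]. A composition is $+\infty$ wherever an inner function is $+\infty$. The product $0\,\partial f_i(x_0)$ stands for $\partial^\infty f_i(x_0)$ [14, Remark 2.12]. The value of $\Phi\circ f$ where some $f_i=-\infty$ is irrelevant, since there are no such points near $x_0$. We write $\operatorname{Range}f$ for the set of values of $f$ that lie in $\mathbf R^n$.

**THEOREM 3.2** ([14, Theorem 3.17]). *Let $f_1,\dots,f_n:\mathbf R^m\to\bar{\mathbf R}$ be finite and strictly l.s.c. at $x_0$. Put $f:=(f_1,\dots,f_n)$, $a:=f(x_0)$ and $p_i:=f_i^\uparrow(x_0;\cdot)$. Let $\Phi:\mathbf R^n\to\bar{\mathbf R}$ be l.s.c., finite at $a$, and isotone on $U\cup(\operatorname{Range}f+\mathbf R^n_+)$ for some neighborhood $U$ of $a$. Suppose that, for each $j$, either $f_j$ is continuous at $x_0$ or $\Phi$ is strictly isotone in the $j$th coordinate at $a$. Suppose also that*

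$$\big(\Delta\times\operatorname{dom}\Phi^\uparrow(a;\cdot)\big)-\Sigma=\mathbf R^{nm+n}, \tag{3.5}$$

*where*

$$\Delta:=\{(y,\dots,y)\mid y\in\mathbf R^m\},\qquad \Sigma:=\{(u_1,\dots,u_n,\rho_1,\dots,\rho_n)\mid (u_i,\rho_i)\in\operatorname{epi}p_i\ \text{for all } i\}.$$

*Then $h:=\Phi\circ f$ satisfies, for all $y\in\mathbf R^m$,*

$$h^\uparrow(x_0;y)\le\inf\{\Phi^\uparrow(a;r)\mid r\in\mathbf R^n,\ r_i\ge p_i(y)\ \text{for all } i\}. \tag{3.6}$$

*In particular, $h^\uparrow(x_0;y)\le\Phi^\uparrow(a;p_1(y),\dots,p_n(y))$. Moreover,*

$$\partial h(x_0)\subset\bigcup_{\lambda\in\partial\Phi(a)}\ \sum_{i=1}^n\lambda_i\,\partial f_i(x_0). \tag{3.7}$$

If some $p_i(y)=-\infty$, the expression $\Phi^\uparrow(a;p_1(y),\dots,p_n(y))$ is read, as in [14], as an infimum over larger real arguments. So (3.6) covers that case too.

*Proof.* For $x\in\mathbf R^m$, $r\in\mathbf R^n$ and $\gamma\in\mathbf R$, set

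$$H(x,r,\gamma):=((x,r_1),\dots,(x,r_n),(r,\gamma)),\qquad P(x,r,\gamma):=(x,\gamma),$$

$$C:=\operatorname{epi}f_1\times\dots\times\operatorname{epi}f_n\times\operatorname{epi}\Phi,\qquad z_0:=(x_0,a,\Phi(a)).$$

Here $A=H$, and $T$ is the product of the sets $\operatorname{epi}p_i$ and $\operatorname{epi}\Phi^\uparrow(a;\cdot)$. By isotonicity, $P$ maps the points of $S$ near $z_0$ into $\operatorname{epi}h$.

To check (2.4), take any $((b_i,\beta_i)_{i\le n},(c,\delta))$. By (3.5) there are $y$, $(u_i,\rho_i)\in\operatorname{epi}p_i$ and $(u,\rho_0)\in\operatorname{epi}\Phi^\uparrow(a;\cdot)$ with $y-u_i=b_i$ and $u-(\rho_1,\dots,\rho_n)=\beta-c$. The given vector then equals

$$A(y,\ u+c,\ \rho_0+\delta)-((u_i,\rho_i)_{i\le n},(u,\rho_0)).$$

Let $(x_k,\gamma_k)\to(x_0,h(x_0))$ in $\operatorname{epi}h$. For large $k$ the vector $f(x_k)$ is finite, and $z_k:=(x_k,f(x_k),\gamma_k)\in S$. We show that $f(x_k)\to a$.

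If not, lower semicontinuity gives $j$ and $\varepsilon>0$ such that $f_j(x_k)\ge a_j+\varepsilon$ along a subsequence. Then $f_j$ is discontinuous at $x_0$, so $\Phi$ is strictly isotone in the $j$th coordinate at $a$. Let $a'$ be $a$ with its $j$th coordinate raised by $\varepsilon$. Decreasing $\varepsilon$, we may assume that $a'\in\operatorname{int}U$. Along the subsequence, the coordinatewise minima $m_k:=\min\{f(x_k),a'\}$ tend to $a'$. Therefore

$$\Phi(a)<\Phi(a')\le\liminf\Phi(m_k)\le\liminf\Phi(f(x_k))\le\lim\gamma_k=\Phi(a),$$

which is impossible.

Thus $z_k\to z_0$. As before, Lemma 2.4 followed by $P$ gives (3.4) for the present data. Taking $w=(y,r,\rho)$ with $r_i\ge p_i(y)$ and $\rho\ge\Phi^\uparrow(a;r)$, we obtain (3.6).

Let $\xi\in\partial h(x_0)$, and apply Lemma 2.5 to $\zeta:=P^T(\xi,-1)=(\xi,0,-1)$. We obtain normals $(\xi_i,-\lambda_i)$ to $\operatorname{epi}f_i$ and $(\eta,\mu)$ to $\operatorname{epi}\Phi$ with

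$$(\xi,0,-1)=\Big(\sum_i\xi_i,\ \eta-\lambda,\ \mu\Big).$$

Hence $\lambda=\eta\in\partial\Phi(a)$. Each $\lambda_i$ is nonnegative, since $(0,1)$ is tangent to $\operatorname{epi}f_i$. If $\lambda_i>0$, then $\xi_i\in\lambda_i\partial f_i(x_0)$ by (2.3). If $\lambda_i=0$, then $\xi_i\in\partial^\infty f_i(x_0)$ by (1.4). This proves (3.7). $\square$

*Remark 3.3.* In [14], inclusion (3.7) is stated under the further assumption that each $p_i$ is proper. Lemma 2.5 deals only with cones, so that assumption is not needed here.

The sum rule is the case $F=I$ of Theorem 3.1.

**COROLLARY 3.4** ([14, Corollary 3.6]). *Let $f_1,f_2:\mathbf R^n\to\bar{\mathbf R}$ be finite and strictly l.s.c. at $x_0$, with $\operatorname{dom}f_1^\uparrow(x_0;\cdot)-\operatorname{dom}f_2^\uparrow(x_0;\cdot)=\mathbf R^n$. Then*

$$(f_1+f_2)^\uparrow(x_0;\cdot)\le f_1^\uparrow(x_0;\cdot)+f_2^\uparrow(x_0;\cdot),\qquad \partial(f_1+f_2)(x_0)\subset\partial f_1(x_0)+\partial f_2(x_0).$$

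## 4. Scope and limitations of the method

The dual route [13, Theorem 6.31] gives the conclusion of Lemma 2.4 under a hypothesis weaker than (2.4), namely that $\ker A^T$ contains no nonzero limiting normal to $C$ at $c_0$. A limiting normal is a limit of nonnegative multiples of vectors $y_k-c_k$, where $c_k\to c_0$ and $c_k$ is a point of $C$ nearest to $y_k$.

Our minimization gives this version as well. Condition (2.4) was used only in the last paragraph of the proof, where $-e$ is by construction a unit limiting normal. For every $v$,

$$g(x_k+s_kv)\le|H(x_k+s_kv)-c_k|=s_k|Av-e|+o(s_k).$$

So (2.6) yields $|Av-e|\ge|e|$ for all $v$. This means that $A^Te=0$, contrary to the weaker hypothesis. The remark concerns tangents only: our proofs of (3.3) and (3.7) use (2.4) again, in Lemma 2.5.

The argument does not estimate a modulus of metric regularity, which the inversion theorems provide and which matters for stability questions. It also relies on compactness to obtain $w_k$, $c_k$ and $e$. It therefore does not replace the Banach space results of [4], [5], [6].
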